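\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mY}{\mathbf{Y}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
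\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for\\ Tensor Randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor randomized Kaczmarz method solves a linear system under the
t-product by visiting one row slice at a time. Ma and Molitor bounded its mean
squared error in two forms, one through a block circulant matrix and one
through the Fourier slices of the measurement tensor. We give a short,
self-contained proof of both bounds, with the same hypotheses and constants.
A tensor with $n$ frontal slices is read as a polynomial, and a unitary matrix
$\mU$ with $\mU^n=\mI$ is substituted for the variable. One matrix estimate
then holds for every such $\mU$. The cyclic shift gives the first bound, and
the scalar roots of unity give the second. Neither a theory of tensor
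projections nor the block diagonalization of circulant matrices is needed.
\end{abstract}

\section{Introduction}

Many data sets, such as videos and color images, are arrays with three indices.
The t-product of Kilmer and Martin~\cite{KM} multiplies such arrays in a way
that lets matrix algorithms be rewritten for them almost symbol by symbol. A
basic example is the tensor randomized Kaczmarz method (TRK) of Ma and
Molitor~\cite{MM}. Its analysis is much longer than that of the matrix method,
because familiar facts about projections are first rebuilt for tensors and then
carried over to two matrix representations. In this note we show that a single
substitution, made before any estimate, removes this work.

\subsection{Randomized Kaczmarz}

For a consistent system $\mA x=b$, a step of Kaczmarz's method~\cite{Ka} moves
the iterate to the nearest point that satisfies one chosen equation. Strohmer
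and Vershynin~\cite{SV} proved that the mean squared error decays geometrically
under a suitable random choice of equations. Gower and Richt\'arik~\cite{GR}
treated general random sketches and expressed the rate through the least
eigenvalue of the mean projection. Their averaging computation is the
probabilistic step of our proof. It takes one line, and we include it as
\eqref{eq:average}.

\subsection{Tensor linear systems}

We consider consistent systems
\begin{equation}\label{eq:system}
  \cA\cX=\cB,\qquad
  \cA\in\C^{m\times\ell\times n},\quad
  \cX\in\C^{\ell\times p\times n},\quad
  \cB\in\C^{m\times p\times n}.
\end{equation}
The main theorem of~\cite{MM}, Theorem~6 there, bounds the error of TRK under
any sampling distribution.\footnote{Statement numbers refer to the arXiv
version of June 2020.} Its proof rests on five auxiliary results: two rules for
block circulant matrices, two lemmas on tensor projections, and a tensor
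Pythagorean theorem. Theorem~11 there gives an explicit rate for uniform
sampling. It uses, in addition, the block diagonalization from~\cite{KM} and
three rules for the resulting block diagonal matrices.

Later analyses cover more methods but keep this outline. Tang, Yu, Zhang and
Li~\cite[Theorem~3.1]{TYZL} treat sketch-and-project methods for real tensors.
They apply the Pythagorean theorem to tensors, and then pass to block circulant
matrices and estimate column by column. Castillo et
al.~\cite[Lemmas~1 and~2]{Ca} obtain the Pythagorean identity quickly by citing
an adjoint formula from~\cite{CQ}, and then make the same passage. It is also
known that TRK can be viewed as a block Kaczmarz method, and that it separates
into matrix iterations in the Fourier domain; see
\cite[Section~5.3]{MM}, \cite[Section~4]{TYZL} and \cite[Section~1.2.4]{Ca}.

The algebra that we use is classical. The t-product is described through group
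rings in~\cite{NOPT} and through polynomials modulo $x^n-1$ in~\cite{AM}, and
it is connected with group representations in~\cite{DN}. Closest to our
Lemma~\ref{lem:sub} is \cite[Appendix~A]{MM}, which obtains the case of the
cyclic shift by expanding in Kronecker products.

\subsection{Contributions}

We prove Theorems~6 and~11 of~\cite{MM} from the definitions, as
Theorems~\ref{thm:main} and~\ref{thm:fourier} below. The eight auxiliary
results and the block diagonalization are replaced by one lemma with a two-line
proof. The saving has two sources. First, we apply the same substitution to
every tensor in the update, including the iterate, so orthogonality is only
ever needed for ordinary matrices. Second, we leave the substituted matrix
unspecified. The block circulant and Fourier analyses then become two instances
of one estimate, and neither has to be converted into the other. Our
contribution is this simplification. The rates and the averaging step belong to
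the works cited above.

\section{Background and notation}

This section recalls the t-product and proves the one lemma that we need.

\subsection{Notation}

Tensors are written in calligraphic type and matrices in bold. Every tensor
$\cM$ has $n$ frontal slices $\mM_0,\dots,\mM_{n-1}$. Slice indices $q,r,s,k$
are read modulo $n$, and sums over them run from $0$ to $n-1$. The row slice
$\cM_{i::}$ keeps row $i$ of each frontal slice. We write $\norm{\cdot}_F^2$
for the sum of the squared moduli of the entries, $\otimes$ for the Kronecker
product, and $\preceq$ for the positive semidefinite order. The smallest
singular value of a matrix is
$\sigma_{\min}(\mM)=\min_{\norm{v}_2=1}\norm{\mM v}_2$.

\subsection{Tensor linear algebra}

We state the standard definitions~\cite{KM} slice by slice.

\begin{definition}
The matrix $\bcirc(\cM)$ has the block $\mM_{r-s}$ in position $(r,s)$. The
t-product and the conjugate transpose have frontal slices
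\begin{equation}\label{eq:defs}
  (\cM\cN)_r=\sum_s\mM_{r-s}\mN_s,
  \qquad
  (\cM^*)_r=(\mM_{-r})^*.
\end{equation}
The identity $\cI$ has slices $\mI,0,\dots,0$, and $\cM^{-1}$ denotes a
two-sided inverse for the t-product.
\end{definition}

The first formula in \eqref{eq:defs} is the rule for multiplying polynomials
modulo $x^n-1$. We now give the variable a value.

\begin{definition}
A square matrix $\mU$ of any size is \emph{admissible} if it is unitary and
$\mU^n=\mI$. For such $\mU$ and any tensor $\cM$, set
\[
  \cM(\mU)=\sum_r\mU^r\otimes\mM_r .
\]
\end{definition}

\begin{lemma}\label{lem:sub}
For admissible $\mU$, the linear map $\cM\mapsto\cM(\mU)$ preserves products,
conjugate transposes and the identity. Hence it also preserves inverses.
\end{lemma}

\begin{proof}
Clearly $\cI(\mU)=\mI$. Since $\mU^n=\mI$ and $\mU^*=\mU^{-1}$,
\begin{align*}
  \cM(\mU)\,\cN(\mU)
    &=\sum_{q,s}\mU^{q+s}\otimes\mM_q\mN_s=(\cM\cN)(\mU),\\
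  \cM(\mU)^*
    &=\sum_r\mU^{-r}\otimes(\mM_r)^*=(\cM^*)(\mU).\qedhere
\end{align*}
\end{proof}

\section{Tensor randomized Kaczmarz}

Let $\mathcal{D}$ be a probability distribution on $\{0,\dots,m-1\}$. Given
$\cX^0$, TRK draws independent indices $i_0,i_1,\dots$ from $\mathcal{D}$ and
computes
\begin{equation}\label{eq:trk}
  \cX^{t+1}=\cX^t-\cA_{i_t::}^*\left(\cA_{i_t::}\cA_{i_t::}^*\right)^{-1}
  \left(\cA_{i_t::}\cX^t-\cB_{i_t::}\right),
\end{equation}
where $\cA_{i::}^*$ means $(\cA_{i::})^*$. As in~\cite{MM}, the following
condition is in force throughout, so that the update makes sense.

\begin{assumption}\label{ass:inv}
Each tensor $\cA_{i::}\cA_{i::}^*$ has an inverse.
\end{assumption}

Fix any solution $\cX^\star$ of \eqref{eq:system}, and put
\[
  \cE^t=\cX^t-\cX^\star,\qquad
  \cP_i=\cA_{i::}^*\left(\cA_{i::}\cA_{i::}^*\right)^{-1}\cA_{i::}.
\]
All expectations below are conditional on $\cX^0$, and an index $i$ inside an
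expectation has distribution $\mathcal{D}$.

\section{Convergence}

The first assertion of the next theorem is the main theorem of Ma and
Molitor~\cite[Theorem~6]{MM}.

\begin{theorem}\label{thm:main}
For every distribution $\mathcal{D}$ and every $t\ge0$, the iterates
\eqref{eq:trk} satisfy
\begin{equation}\label{eq:main}
  \E{\norm{\cX^t-\cX^\star}_F^2}
  \le\bigl(1-\sigma_{\min}(\E{\bcirc(\cP_i)})\bigr)^t\,
  \norm{\cX^0-\cX^\star}_F^2 .
\end{equation}
More generally, for every admissible $\mU$, the number
$\rho(\mU)=1-\sigma_{\min}(\E{\cP_i(\mU)})$ is nonnegative and
\begin{equation}\label{eq:general}
  \E{\norm{\cE^t(\mU)}_F^2}\le\rho(\mU)^t\,\norm{\cE^0(\mU)}_F^2 .
\end{equation}
\end{theorem}

We substitute $\mU$ into the update, average over one index, and choose $\mU$
only at the end.

\begin{proof}
Put $\mR_i=\cA_{i::}(\mU)$ and $\mQ_i=\mI-\cP_i(\mU)$. By \eqref{eq:defs},
$\cB_{i::}=\cA_{i::}\cX^\star$, so Lemma~\ref{lem:sub} turns \eqref{eq:trk}
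into
\[
  \cE^{t+1}(\mU)=\mQ_{i_t}\,\cE^t(\mU),
  \qquad
  \mQ_i=\mI-\mR_i^*(\mR_i\mR_i^*)^{-1}\mR_i .
\]
The matrix $\mQ_i$ is Hermitian and idempotent. Thus
$0\preceq\E{\cP_i(\mU)}\preceq\mI$, and $\rho(\mU)\ge0$ is the largest
eigenvalue of $\E{\mQ_i}$. As $\mQ_i^*\mQ_i=\mQ_i$, every fixed matrix $\mY$
satisfies
\begin{equation}\label{eq:average}
  \E{\norm{\mQ_i\mY}_F^2}
  =\tr\bigl(\mY^*\,\E{\mQ_i}\,\mY\bigr)
  \le\rho(\mU)\,\norm{\mY}_F^2 .
\end{equation}
Since $i_t$ is independent of $\cE^t$, we may condition on $\cE^t$ and take
$\mY=\cE^t(\mU)$. Induction on $t$ gives \eqref{eq:general}.

Now let $\mU$ be the cyclic shift $\mS$ of $\C^n$, defined by
$\mS e_s=e_{s+1}$. It is admissible, and $\cM(\mS)$ has the block $\mM_{r-s}$
in position $(r,s)$, so $\cM(\mS)=\bcirc(\cM)$. Each slice occurs $n$ times in
this matrix, so $\norm{\cM(\mS)}_F^2=n\norm{\cM}_F^2$. Dividing
\eqref{eq:general} by $n$ gives \eqref{eq:main}.
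\end{proof}

\section{Convergence in the Fourier domain}

The explicit rate of~\cite[Theorem~11]{MM} comes from \eqref{eq:general} with
$\mU$ of size $1\times1$.

\subsection{Fourier slices}

Let $\omega=\exp(-2\pi\sqrt{-1}/n)$. Each scalar $\omega^k$ is admissible. By
definition, the discrete Fourier transform of $\cM$ along its third index has
frontal slices
\[
  \widehat{\cM}_k=\sum_r\omega^{kr}\mM_r=\cM(\omega^k).
\]
The sum $\sum_k\omega^{k(s-r)}$ is $n$ for $r=s$ and zero otherwise, so
expanding the squares gives Parseval's identity
\begin{equation}\label{eq:parseval}
  \sum_k\norm{\cM(\omega^k)}_F^2=n\norm{\cM}_F^2 .
\end{equation}
Let $\norm{\widehat{\cA}_k}_{\infty,2}$ be the largest Euclidean norm of a row
of $\widehat{\cA}_k$. In~\cite{MM} its square is defined as the maximum over
$i$ of $\cA_{i::}(\omega^k)\,(\cA_{i::}^*)(\omega^k)$, which is the same number
by Lemma~\ref{lem:sub}.

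\subsection{An explicit rate for uniform sampling}

\begin{theorem}\label{thm:fourier}
If $\mathcal{D}$ is uniform, then for every $t\ge0$ the iterates
\eqref{eq:trk} satisfy
\[
  \E{\norm{\cX^t-\cX^\star}_F^2}
  \le\left(1-\min_{0\le k<n}
  \frac{\sigma_{\min}^2(\widehat{\cA}_k)}
       {m\,\norm{\widehat{\cA}_k}_{\infty,2}^2}\right)^{t}
  \norm{\cX^0-\cX^\star}_F^2 .
\]
\end{theorem}

\begin{proof}
Fix $k$. The rows of $\widehat{\cA}_k$ are $a_i=\cA_{i::}(\omega^k)$. By
Lemma~\ref{lem:sub} and Assumption~\ref{ass:inv}, they are nonzero and
\[
  \E{\cP_i(\omega^k)}
  =\frac1m\sum_{i=0}^{m-1}\frac{a_i^*a_i}{\norm{a_i}_2^2}
  \succeq
  \frac{(\widehat{\cA}_k)^*\widehat{\cA}_k}
       {m\,\norm{\widehat{\cA}_k}_{\infty,2}^2}.
\]
Hence $0\le\rho(\omega^k)\le
1-\sigma_{\min}^2(\widehat{\cA}_k)/(m\norm{\widehat{\cA}_k}_{\infty,2}^2)$.
Take $\mU=\omega^k$ in \eqref{eq:general}, sum over $k$, and apply
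\eqref{eq:parseval} to both sides.
\end{proof}

Both bounds are now proved. The two remarks below are not used in the proofs.

\begin{remark}
For any $\mathcal{D}$, the same summation gives a bound in which each frequency
keeps its own rate:
\[
  \E{\norm{\cE^t}_F^2}
  \le\frac1n\sum_k\rho(\omega^k)^t\,\norm{\cE^0(\omega^k)}_F^2 .
\]
This is at least as strong as \eqref{eq:main}. Indeed, $\mS$ is unitarily
similar to the diagonal matrix with entries $\omega^k$, so
$\rho(\mS)=\max_k\rho(\omega^k)$.
\end{remark}

\begin{remark}
When $m<\ell$, our definition gives $\sigma_{\min}(\widehat{\cA}_k)=0$. This
reading is forced, because $\cX^\star$ may be any solution. For example, take
$m=n=p=1$, $\cA=(1\ \ 0)$ and $\cE^0=(0\ \ 1)^*$. The error never changes,
whereas the nonzero singular value of $\cA$ would give the rate $0$ in
Theorem~\ref{thm:fourier}.
\end{remark}

\section{Conclusion}

The two convergence theorems of Ma and Molitor follow from the single estimate
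\eqref{eq:general}, read at the cyclic shift and at the roots of unity. Its
proof never uses that $\cA_{i::}$ has only one row, so Theorem~\ref{thm:main}
also holds for blocks of row slices that satisfy Assumption~\ref{ass:inv}. The
same substitution applies to any iteration built from sums, t-products,
conjugate transposes and inverses, and it may shorten the analysis of other
tensor methods.

\end{document}
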